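# Tseng's method for quasimonotone variational inequalities without separation of the zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu and Yang proved that the self-adaptive Tseng algorithm converges strongly for a quasimonotone Lipschitz operator $F$ whose dual problem is solvable. They assumed that $\|F\|$ is weakly lower semicontinuous, that the zeros of $F$ outside the dual solution set are uniformly separated, and that a growth condition holds. For the same algorithm, we delete the first two assumptions and replace the third by a local positivity condition at the dual solutions. We then study the algorithm with no growth condition. In finite dimensions, the iterates converge unless their cluster set contains a simple closed curve of zeros of $F$. A Hilbert space version is also proved. Finally, growth of order $2+\varepsilon$ gives the rate $O(n^{-1/\varepsilon})$. Examples show that this rate is sharp and that a single circle of zeros can prevent convergence.

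## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be continuous. The variational inequality $VI(C,F)$ and its dual problem have the solution sets
$$S=\{x\in C:\langle F(x),y-x\rangle\ge0\ \ \forall y\in C\},\qquad S_D=\{x\in C:\langle F(y),y-x\rangle\ge0\ \ \forall y\in C\}.$$
The set $S_D$ is closed and convex, and $S_D\subseteq S$. For quasimonotone $F$ the inclusion can be strict. The main obstacle to convergence proofs is the set
$$A=\{x\in C:F(x)=0\}\setminus S_D,$$
because the distance from the iterates to a point of $A$ need not decrease.

Tseng's method [1] is a variant of Korpelevich's extragradient method [2] with one projection per iteration. Liu and Yang [3] equipped it with a self-adaptive step size and proved weak convergence for quasimonotone, sequentially weakly continuous $F$ when $A$ is finite. Wang, Liu and Yang [4, Theorem 4.1] allowed $A$ to be infinite but uniformly separated, and obtained strong convergence under the conditions (A1)–(A5) recalled in Section 3.

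Related work keeps restrictions of this kind. The extension to uniformly continuous operators in [5] assumes $A=\emptyset$. The convergence theorem of [6] assumes that $F$ has no zero in $C$, and the argument of [7] works with finitely many weak cluster points. The methods of [8, 9] need no condition on $A$ in $\mathbb R^d$, but they project onto intersections of a growing number of half-spaces. For Tseng's method in $\mathbb R^d$, Ostrowski's theorem on connected cluster sets (see [10]) covers totally disconnected $A$, but not a set $A$ containing a segment.

This leaves three questions.

(P1) Does strong convergence require weak lower semicontinuity of $\|F\|$, or any condition on $A$?

(P2) Without a growth condition, which sets $A$ can prevent convergence?

(P3) What is the rate under growth of order $2+\varepsilon$? The rates in [4] use a signed condition with $\varepsilon=0$.

Theorem 4.1 answers (P1): under a local condition at $S_D$, neither is required. Theorem 4.2 gives the sharp topological answer to (P2) in finite dimensions, namely that $A$ must contain a simple closed curve. Theorem 4.3 treats general Hilbert spaces, and Theorems 5.1 and 5.2 answer (P3).

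Several tools have earlier sources. Lemma 4.3 is a quantitative form of the perturbation argument in [3, 4], and resembles the inscribed-ball estimates of quasiconvex minimization [11]. Lemma 4.4 localizes the fact that a sequence which is Fejér monotone with respect to a ball has finite length [12, Chapter 5]. Passing to limits of an interpolated sequence is the method of [13]. Lemma 4.7 is an analogue, up to a change of time, of the nonexpansiveness of monotone flows, whose limit sets were studied in [14].

Section 2 collects preliminaries, and Section 3 states the assumptions and the algorithm. Convergence is proved in Section 4 and the rates in Section 5. Section 6 contains the sharpness examples.

## 2 Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $P_C$ for the metric projection, and $B(x,r)$, $\bar B(x,r)$ for open and closed balls. A *curve* is a norm-continuous map from an interval into $H$. An *arc* and a *simple closed curve* are sets homeomorphic, in the norm topology, to $[0,1]$ and to a circle. A *continuum* is a nonempty compact connected metric space.

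**Definition 2.1.** $F$ is *quasimonotone* if, for all $x,y\in H$,
$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$

In particular, the product of a nonnegative function and a monotone operator is quasimonotone.

**Lemma 2.1** [12]. $P_C$ is nonexpansive, and $\langle x-P_Cx,P_Cx-y\rangle\ge0$ for $x\in H$ and $y\in C$.

**Lemma 2.2** [15, Theorem 2.16]. Let $D$ be nonempty, closed and convex, and let $\|u_n-p\|$ be nonincreasing for every $p\in D$. Then $P_Du_n$ converges strongly, and $\{u_n\}$ has at most one weak cluster point in $D$.

**Lemma 2.3** (Birkhoff; see [16]). A continuous flow on a nonempty compact metric space has a minimal nonempty compact invariant set $\mathcal M$. Given a point of $\mathcal M$ and a nonempty relatively open set $O\subseteq\mathcal M$, there is $T$ such that the orbit of the point visits $O$ in every time interval of length $T$.

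**Lemma 2.4** (see [17]).

(i) In a compact metric space, points of different components are separated by a set that is both closed and open.

(ii) A continuum $M$ is locally connected if, for all $y\in M$ and $R>0$, the component of $y$ in $M\cap\bar B(y,R)$ is a neighbourhood of $y$ in $M$.

(iii) Connected open subsets of a locally connected continuum are arcwise connected.

(iv) The union of two different arcs with the same endpoints contains a simple closed curve.

**Lemma 2.5.** If $0\le a_{n+1}\le a_n-\theta a_n^{1+q}$ for large $n$, where $\theta,q>0$, then $a_n=O(n^{-1/q})$.

*Proof.* As long as $a_{n+1}>0$, we have $a_{n+1}^{-q}\ge a_n^{-q}(1-\theta a_n^q)^{-q}\ge a_n^{-q}+q\theta$. ∎

## 3 Assumptions and Method

The assumptions of [4] are the following.

- **(A1)** $S_D\neq\emptyset$.
- **(A2)** $F$ is quasimonotone and $L$-Lipschitz on $H$.
- **(A3)** $x_n\rightharpoonup x$ implies $\|F(x)\|\le\liminf\|F(x_n)\|$.
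- **(A4)** For each $p\in S_D$, the points of $A\cup\{p\}$ have pairwise disjoint basic weak neighbourhoods of a common width.
- **(A5)** For some $\varepsilon\ge0$: if $z_n\in C$ and $z_n\rightharpoonup z$, then $\liminf\,|\langle F(z_n),z_n-z\rangle|/\|z_n-z\|^{2+\varepsilon}>0$.

Conditions (A1) and (A2) are assumed throughout. We use the next two conditions as alternatives to each other.

- **(B1)** For each $p\in S_D$ there are arbitrarily small $\rho>0$ such that
$$\inf\{\langle F(y),y-p\rangle:\ y\in C,\ \|y-p\|=\rho,\ \operatorname{dist}(y,S_D)\ge\rho/2\}>0,$$
where $\inf\emptyset=+\infty$.
- **(B2)** $A$ contains no simple closed curve. If $\dim H=\infty$, the same holds for $A\cup\{p\}$ for each $p\in S_D$, and every bounded injective Lipschitz curve in $A$ has finite length.

**Remark 3.1.** Condition (A5) can be read as a property of $F$ at the solutions $z$, or as a property of the generated sequence alone. We improve [4, Theorem 4.1] under both readings.

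For the first reading, suppose only that (A5) holds at one point $p\in S_D$, for sequences in $C\setminus\{p\}$ converging strongly to $p$. Then there is $c_0>0$ such that
$$\langle F(y),y-p\rangle\ge c_0\|y-p\|^{2+\varepsilon}\quad\text{for all }y\in C\text{ near }p .$$
A second point $q\in S_D$ would force $\langle F(y),y-p\rangle=0$ on the segment $[p,q]$. Hence $S_D=\{p\}$ and (B1) holds. Theorem 4.1 therefore shows that (A3) and (A4) are redundant.

For the second reading, note that (A4) makes $A\cup\{p\}$ discrete, so it implies (B2). Theorem 4.3 replaces (A4) by (B2). In finite dimensions, (B2) allows $A$ to be any arc or tree.

**Example 3.1.** Let $C=H=\ell^2$. Let $G$ be a bounded linear operator with $\langle Gx,x\rangle\ge\|x\|^2$, and let $Z$ be any nonempty closed set with $0\notin Z$. Put
$$F(x)=\min\{1,\operatorname{dist}(x,Z)\}\,\frac{Gx}{1+\|x\|}.$$
Both factors are bounded and Lipschitz, and $F$ is a nonnegative multiple of $G$, so (A2) holds. By Remark 3.1 with $p=0$, we have $S_D=\{0\}$, and (B1) holds. Here $A=Z$. If $Z$ is the unit sphere, then (A4) fails. So does (A3), since every point of the unit ball is a weak limit of zeros of $F$.

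Condition (B1) also allows nonunique dual solutions. If $C=H$ and $F=\mathrm{Id}-P_D$ with $D$ nonempty, closed and convex, then $S_D=D$ and $\langle F(y),y-p\rangle\ge\operatorname{dist}(y,D)^2$ for $p\in D$.

The algorithm is that of [3, 4], unchanged.

**Algorithm 3.1.** Choose $u_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and $\xi_n\ge0$ with $\sum\xi_n<\infty$. For $n=1,2,\dots$:

1. Compute $z_n=P_C(u_n-\lambda_nF(u_n))$. Stop if $z_n=u_n$ or $F(z_n)=0$.
2. Set $u_{n+1}=z_n+\lambda_n(F(u_n)-F(z_n))$.
3. Set $\lambda_{n+1}=\min\left\{\dfrac{\mu\|u_n-z_n\|}{\|F(u_n)-F(z_n)\|},\ \lambda_n+\xi_n\right\}$, where the quotient is $+\infty$ if its denominator vanishes.

If the algorithm stops, then $z_n\in S$. We assume from now on that it does not stop.

## 4 Strong Convergence

Put
$$e_n=\|u_n-z_n\|>0,\quad f_n=\|F(z_n)\|,\quad \underline\lambda=\min\{\lambda_1,\mu/L\},\quad\bar\lambda=\lambda_1+\textstyle\sum\xi_n .$$
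By induction, $\underline\lambda\le\lambda_n\le\bar\lambda$. Since $\lambda_n+\sum_{k\ge n}\xi_k$ is nonincreasing, $\lambda_n$ converges. Fix $\nu\in(\mu,1)$ and let $\kappa=1-\nu^2$. After discarding finitely many terms we have $\mu\lambda_n/\lambda_{n+1}\le\nu$, and hence
$$\|u_{n+1}-z_n\|\le\nu e_n,\qquad 0<\|u_{n+1}-u_n\|\le2e_n.\tag{4.1}$$

### 4.1 Arbitrary zero sets

The first lemma is standard [1, 3].

**Lemma 4.1.** For every $y\in C$,
$$\langle u_n-u_{n+1},z_n-y\rangle\ge\lambda_n\langle F(z_n),z_n-y\rangle,\tag{4.2}$$
$$\|u_{n+1}-y\|^2\le\|u_n-y\|^2-\kappa e_n^2-2\lambda_n\langle F(z_n),z_n-y\rangle.\tag{4.3}$$
For $p\in S_D$, the sequence $\|u_n-p\|$ is nonincreasing, $e_n\to0$, and $\sum\langle F(z_n),z_n-p\rangle<\infty$.

*Proof.* We have $u_n-u_{n+1}=(u_n-\lambda_nF(u_n)-z_n)+\lambda_nF(z_n)$, so Lemma 2.1 gives (4.2). Then (4.3) follows from (4.1) and the identity
$$\|u_n-y\|^2-\|u_{n+1}-y\|^2=e_n^2-\|u_{n+1}-z_n\|^2+2\langle u_n-u_{n+1},z_n-y\rangle .$$
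For $y=p\in S_D$ the inner product in (4.3) is nonnegative, and summation gives the remaining claims. ∎

The next lemma bounds the length of the sequence by the values of $F$, although $u_n$ may lie outside $C$.

**Lemma 4.2.** Let $\delta_n=\operatorname{dist}(u_n,C)$ and $c_1=20\bar\lambda/\kappa^2$. Then
$$e_n\le c_1f_n+\frac4\kappa(\delta_n-\delta_{n+1}).\tag{4.4}$$
Consequently, if $\sum f_n<\infty$, then $\sum\|u_{n+1}-u_n\|<\infty$ and $u_n$ converges strongly to a zero of $F$ in $C$.

*Proof.* Since $z_n\in C$, both $\delta_n$ and $\delta_{n+1}$ are at most $e_n$, and $\|z_n-P_Cu_n\|\le e_n$. Taking $y=P_Cu_n$ in (4.3) gives
$$\delta_{n+1}^2\le\delta_n^2-\kappa e_n^2+2\bar\lambda f_ne_n .$$
If $4\bar\lambda f_n\le\kappa e_n$, then $\kappa e_n^2/2\le\delta_n^2-\delta_{n+1}^2\le2e_n(\delta_n-\delta_{n+1})$, which gives (4.4). Otherwise,
$$e_n+\frac4\kappa(\delta_{n+1}-\delta_n)\le\frac5\kappa e_n\le c_1f_n .$$
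The last assertion follows by summing (4.4) and using (4.1) and the continuity of $F$. ∎

**Lemma 4.3.** For every bounded set $D\subset H$ and every $\eta>0$ there is $r>0$ such that, for $y,z\in D$,
$$\langle F(y),z-y\rangle\ge\eta\ \Longrightarrow\ \langle F(z),z-y\rangle\ge r\|F(z)\| .$$

*Proof.* Choose $r\in(0,1]$ with $r\big(\sup_D\|F\|+L(\operatorname{diam}D+1)\big)<\eta$. For $\|h\|\le r$,
$$\langle F(y+h),z-y-h\rangle\ge\eta-r\|F(y)\|-Lr\|z-y-h\|>0 .$$
Quasimonotonicity gives $\langle F(z),z-y\rangle\ge\langle F(z),h\rangle$. Take the supremum over $h$. ∎

**Theorem 4.1.** Assume (A1), (A2) and (B1). Then the sequence $\{u_n\}$ generated by Algorithm 3.1 converges strongly to a point of $S$. Either the limit lies in $S_D$, or it is a zero of $F$ and $\sum\|u_{n+1}-u_n\|<\infty$.

*Proof.* By Lemmas 2.2 and 4.1, $P_{S_D}u_n\to p$ for some $p\in S_D$. Let $d=\lim\|u_n-p\|$. If $d=0$ we are done, so let $d>0$. Since $P_{S_D}u_n\to p$ and $e_n\to0$,
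$$\|z_n-p\|\to d,\qquad\operatorname{dist}(z_n,S_D)\to d .$$
Take $\rho<d/2$ as in (B1), and let $\eta>0$ be a lower bound for the corresponding infimum. For large $n$ we have $\|z_n-p\|>2\rho$, and we put
$$y_n=p+\rho\,\frac{z_n-p}{\|z_n-p\|}\in C .$$
Then $\operatorname{dist}(y_n,S_D)\ge\operatorname{dist}(z_n,S_D)-(\|z_n-p\|-\rho)$, and the right side tends to $\rho$. Thus, for large $n$,
$$\langle F(y_n),z_n-y_n\rangle=\Big(\frac{\|z_n-p\|}{\rho}-1\Big)\langle F(y_n),y_n-p\rangle\ge\eta .$$
Lemma 4.3 provides $r>0$, independent of $n$, such that
$$rf_n\le\langle F(z_n),z_n-y_n\rangle=\Big(1-\frac{\rho}{\|z_n-p\|}\Big)\langle F(z_n),z_n-p\rangle .$$
The right side is summable by Lemma 4.1. Lemma 4.2 completes the proof. ∎

### 4.2 Convergence without a growth condition

We now drop (B1). Let $K$ be the set of weak cluster points of $\{u_n\}$, equivalently of $\{z_n\}$. Then $K\subseteq C$. The set $K$ is closed, because the weak topology is metrizable on bounded subsets of the closed span of the sequence.

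**Lemma 4.4.** Let $x,y\in C$ satisfy $\langle F(y),x-y\rangle>0$; such a $y$ exists whenever $x\in C\setminus S_D$. There are an open half-space $W\ni x$ and $b>0$ such that the function
$$V(u)=b\|u-y\|^2+\frac8\kappa\operatorname{dist}(u,C)$$
satisfies
$$2e_n+f_n\le V(u_n)-V(u_{n+1})\quad\text{whenever }z_n\in W.\tag{4.5}$$
Consequently:

(i) if $u_n\rightharpoonup x\notin S_D$, then $\sum\|u_{n+1}-u_n\|<\infty$, $u_n\to x$ and $x\in A$;

(ii) if (A3) holds, then $K\setminus S_D\subseteq A$.

*Proof.* Let $2\eta=\langle F(y),x-y\rangle$ and $W=\{w:\langle F(y),w-y\rangle>\eta\}$. By Lemma 4.3 and (4.3), there is $r>0$ such that $z_n\in W$ implies
$$2\underline\lambda rf_n\le\|u_n-y\|^2-\|u_{n+1}-y\|^2 .$$
Together with (4.4), this gives (4.5) for $b=(2c_1+1)/(2\underline\lambda r)$.

In (i), (4.5) holds for all large $n$. Hence $\sum f_n<\infty$, and Lemma 4.2 applies. In (ii), let $z_{n_k}\rightharpoonup x\notin S_D$. Since $V$ is Lipschitz on bounded sets, $V(u_n)-V(u_{n+1})\to0$. So $f_{n_k}\to0$ by (4.5), and $F(x)=0$ by (A3). ∎

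Until the end of Lemma 4.8, suppose that $\{u_n\}$ does not converge weakly. Then $\ell_n=\sum_{k<n}\|u_{k+1}-u_k\|$ increases to infinity, and $\ell_{n+1}-\ell_n\to0$. Let $U:\mathbb R\to H$ satisfy $U(\ell_n)=u_n$, be affine between these times, and be constant on $(-\infty,0]$. This map is bounded and $1$-Lipschitz.

Let $\mathcal G$ be the set of maps $\gamma:\mathbb R\to H$ for which there are $\theta_k\to\infty$ with
$$U(\theta_k+t)\rightharpoonup\gamma(t)\quad\text{for every }t\in\mathbb R .$$

**Lemma 4.5.**

(i) Each $\gamma\in\mathcal G$ is $1$-Lipschitz with values in $K$. Each point of $K$ equals $\gamma(0)$ for some $\gamma\in\mathcal G$.

(ii) Let $y,W,b$ be as in Lemma 4.4, and let $p\in S_D$. If $\gamma\in\mathcal G$, $s<t$ and $\gamma([s,t])\subset W$, then
$$t-s\le2b\,\langle y-p,\gamma(t)-\gamma(s)\rangle.\tag{4.6}$$

(iii) If $\gamma\in\mathcal G$ avoids $S_D$ on an interval $I$ and is not injective there, then $\gamma(I)$ contains a simple closed curve.

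*Proof.* (i) The first claim follows from weak lower semicontinuity of the norm and $\ell_{n+1}-\ell_n\to0$. If $u_{n_k}\rightharpoonup x$, take $\theta_k=\ell_{n_k}$ and pass to a subsequence for which $U(\theta_k+t)$ converges weakly at each rational $t$. The Lipschitz bound extends the convergence to all $t$.

(ii) Let $n_k$ and $m_k$ be the last indices with $\ell_{n_k}\le\theta_k+s$ and $\ell_{m_k}\le\theta_k+t$. The equi-Lipschitz functions $\langle F(y),U(\theta_k+\cdot)\rangle$ converge uniformly on $[s,t]$, and $e_n\to0$. So, for large $k$, we have $z_n\in W$ for $n_k\le n\le m_k$. By (4.1) and (4.5),
$$\ell_{m_k}-\ell_{n_k}\le V(u_{n_k})-V(u_{m_k}).$$
Since $\|u_n-p\|$ converges and $\operatorname{dist}(u_n,C)\to0$,
$$V(u_n)=\text{const}-2b\langle y-p,u_n\rangle+o(1).$$
Letting $k\to\infty$ gives (4.6).

(iii) By (ii), $\gamma$ is locally injective on $I$. Take a compact subinterval on which it is not injective. The pairs $s<t$ in this subinterval with $\gamma(s)=\gamma(t)$ form a compact set. A pair minimizing $t-s$ gives a simple closed curve. ∎

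For the next three lemmas, let $\dim H<\infty$. Then $K$ is compact. It is disjoint from $S_D$, since a cluster point in $S_D$ would be the limit by Lemma 4.1. Cover $K$ by finitely many half-spaces from Lemma 4.4. A Lebesgue number for this cover and (4.6) give $\tau>0$ and $c\in(0,1]$ such that
$$c|s-t|\le\|\gamma(s)-\gamma(t)\|\le|s-t|\qquad(\gamma\in\mathcal G,\ |s-t|\le\tau).\tag{4.7}$$

**Lemma 4.6.** Let $\gamma\in\mathcal G$, and let $\sigma_1,\sigma_2$ be continuous real functions on an interval $I$. Suppose that $|\sigma_1-\sigma_2|<\tau$ at some point and $\|\gamma\circ\sigma_1-\gamma\circ\sigma_2\|\le\delta<c\tau$ on $I$. Then $|\sigma_1-\sigma_2|\le\delta/c$ on $I$.

*Proof.* By (4.7), $|\sigma_1-\sigma_2|$ never equals $\tau$. It therefore stays below $\tau$, and (4.7) applies throughout $I$. ∎

The next lemma shows that two nearby limit curves stay close in forward time, after a change of parameter.

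**Lemma 4.7.** Let $\alpha,\beta\in\mathcal G$, $\|\alpha(s_0)-\beta(t_0)\|<r<c\tau/4$ and $s_1>s_0$. There is a continuous nondecreasing function $\sigma$ on $[s_0,s_1]$ with $\sigma(s_0)=t_0$ such that, on this interval,
$$\|\alpha(s)-\beta(\sigma(s))\|<r,\qquad\sigma(s)-t_0\le\tau+\frac2c(s-s_0).\tag{4.8}$$

*Proof.* Put $D(s,t)=\|\alpha(s)-\beta(t)\|^2$.

*Step 1: at each $(s,t)$, at least one of the two upper right partial Dini derivatives of $D$ is nonpositive.*

Suppose not, and write $x=\alpha(s)$, $w=\beta(t)$. Then there are $\eta>0$ and $h,h'\in(0,\eta/4)$ with
$$\langle\alpha(s+h)-x,x-w\rangle>\eta h,\qquad\langle\beta(t+h')-w,w-x\rangle>\eta h' .$$
Let $v_n=(u_{n+1}-u_n)/\|u_{n+1}-u_n\|$, and let $\theta_k$ define $\alpha$. For large $k$, the first inequality also holds with $\alpha(s+h)-x$ replaced by the increment of $U$ over $[\theta_k+s,\theta_k+s+h]$. This increment is $h$ times a convex combination of the directions $v_i$ used in that interval. Taking $k$ large, we find $i$ with
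$$\langle v_i,x-w\rangle>\eta,\qquad\|z_i-x\|<\eta/2 .$$
In the same way we find $j$ with $\langle v_j,w-x\rangle>\eta$ and $\|z_j-w\|<\eta/2$. Hence $\langle v_i,z_i-z_j\rangle>0$ and $\langle v_j,z_j-z_i\rangle>0$. By (4.2),
$$\langle F(z_i),z_j-z_i\rangle>0,\qquad\langle F(z_j),z_j-z_i\rangle<0,$$
contrary to quasimonotonicity.

*Step 2: construction of $\sigma$.*

We may take $s_0=t_0=0$. Fix $\Lambda>\tau+(1+2/c)s_1$, and then $\epsilon>0$ with
$$(D(0,0)+\epsilon\Lambda)^{1/2}+\epsilon\Lambda<r .$$
Consider the numbers $\theta_0\in[0,\Lambda]$ for which there are nondecreasing functions $s,t:[0,\theta_0]\to[0,\infty)$ satisfying
$$s(\theta)+t(\theta)=\theta,\qquad D(s(\theta),t(\theta))\le D(0,0)+\epsilon\theta .$$
Such functions are $1$-Lipschitz, so by the Arzelà–Ascoli theorem there is a largest $\theta_0$. If $\theta_0<\Lambda$, Step 1 extends the path by a short horizontal or vertical segment. Thus $\theta_0=\Lambda$.

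The function $\tilde s(\theta)=s(\theta)+\epsilon\theta$ is strictly increasing. Put $\sigma=t\circ\tilde s^{-1}$ on $[0,\tilde s(\Lambda)]$. The choice of $\epsilon$ gives the first inequality in (4.8).

On an interval of length at most $c\tau/2$, the curve $\beta\circ\sigma$ stays within $2r+c\tau/2<c\tau$ of its initial point. By Lemma 4.6, with one function constant, $\sigma$ increases by less than $\tau$ there. This gives the second inequality in (4.8). Finally,
$$\Lambda\le\tilde s(\Lambda)+t(\Lambda)\le\tau+(1+2/c)\tilde s(\Lambda),$$
so $\tilde s(\Lambda)>s_1$. ∎

With the topology of locally uniform convergence, $\mathcal G$ is the $\omega$-limit set of $U$ under time shifts. It is therefore compact and shift invariant. Choose a minimal set $\mathcal M\subseteq\mathcal G$ and put
$$M=\{\gamma(0):\gamma\in\mathcal M\}\subseteq K .$$
By Lemma 2.3, $M$ is the closure of the image of any $\gamma\in\mathcal M$. Hence $M$ is a continuum.

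**Lemma 4.8.** $M$ is locally connected.

*Proof.* Call a pair $(r,\eta)$ with $0<\eta<r$ a *gap* if for every $x\in M$ there is $y\in M$ such that
$$\|x-y\|=r,\qquad\|w-y\|\ge r\quad\text{for all }w\in M\cap B(x,\eta).\tag{4.9}$$

*Step 1: there are no gaps with arbitrarily small $r$.*

Otherwise choose gaps $(r_k,\eta_k)$ with $r_{k+1}<\eta_k$. Fix $x\in M$, and take the corresponding points $y_k$. For $l>k$ we have $y_l\in B(x,\eta_k)$, so $\|y_l-y_k\|\ge r_k$. Expanding the square gives
$$2\langle y_l-x,y_k-x\rangle\le r_l^2\le r_lr_k .$$
Thus the unit vectors $(y_k-x)/r_k$ have mutual distances at least $1$. This is impossible in finite dimensions.

We now suppose that $M$ is not locally connected, and construct gaps with arbitrarily small $r$.

*Step 2: separation at one point.*

By Lemma 2.4(i) and (ii), there are $y_0\in M$ and $R>0$ such that $N=M\cap\bar B(y_0,R)$ has relatively closed and open subsets which omit $y_0$ but come arbitrarily close to it. Take such a set $Q$ with
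$$0<r:=\operatorname{dist}(y_0,Q)<\frac{c^2}{20}\min\{\tau,R\}.\tag{4.10}$$
Choose $x_0\in Q$ with $\|x_0-y_0\|=r$, and $\eta\in(0,r)$ with $M\cap B(x_0,2\eta)\subseteq Q$. It suffices to prove that $(r,\eta)$ is a gap. The bound (4.10) ensures the smallness conditions in all uses of Lemmas 4.6 and 4.7 below.

*Step 3: a pair of trajectories that returns near $(x_0,y_0)$.*

Fix $x\in M$, $\epsilon\in(0,\eta)$ and $\gamma\in\mathcal M$. By Lemma 2.3 there is $T\ge\tau$ such that $\gamma$ visits each of $B(x_0,\epsilon)$, $B(y_0,\epsilon)$ and $B(x,\epsilon)$ in every time interval of length $T$. For $1\le i\le m$, choose $s_i,t_i\in[3iT,(3i+1)T]$ with
$$\gamma(s_i)\in B(x_0,\epsilon),\qquad\gamma(t_i)\in B(y_0,\epsilon).$$
Let $E=(3m+2)T$. For each pair $(i,j)$, Lemma 4.7 gives $\sigma_{ij}$ on $[s_i,E]$ with
$$\sigma_{ij}(s_i)=t_j,\qquad\|\gamma-\gamma\circ\sigma_{ij}\|<r+2\epsilon<3r .$$

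By (4.8), the $m^2$ numbers $\sigma_{ij}(E)$ lie in an interval of length $O(m)$. For large $m$, there are therefore two different pairs $(i,j)$ and $(i',j')$, with $i\le i'$, whose numbers differ by less than $\tau$. Write $\sigma=\sigma_{ij}$, $s'=s_{i'}$ and $t'=t_{j'}$. Lemma 4.6, applied to $\sigma$ and $\sigma_{i'j'}$ on $[s',E]$, gives
$$|\sigma(s')-t'|\le6r/c<\tau.\tag{4.11}$$
If $i=i'$, this forces $j=j'$. Hence $i<i'$.

Choose $s^*\in[s_i,s_i+T]$ with $\gamma(s^*)\in B(x,\epsilon)$. Put $t^*=\sigma(s^*)$ and $y_\epsilon=\gamma(t^*)$, so that
$$\|y_\epsilon-x\|<r+3\epsilon.\tag{4.12}$$
Since $s'\ge s^*+\tau$, (4.7) gives
$$\sigma(s')-t^*\ge\|\gamma(\sigma(s^*+\tau))-\gamma(\sigma(s^*))\|\ge c\tau-6r>6r/c .$$
In particular, $t'>t^*$.

*Step 4: transport of the separation to $x$.* We claim that
$$\|w-y_\epsilon\|\ge r-\epsilon\quad\text{for all }w\in M\cap B(x,\eta-\epsilon).\tag{4.13}$$
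Suppose that $w$ violates this, and take $\zeta\in\mathcal M$ with $\zeta(0)=w$. Lemma 4.7 gives $\varphi$ on $[s^*,s']$ and $\psi$ on $[t^*,\max\{t',\sigma(s')\}]$ with
$$\varphi(s^*)=\psi(t^*)=0,\qquad\|\gamma-\zeta\circ\varphi\|<\eta,\qquad\|\gamma-\zeta\circ\psi\|<r-\epsilon .$$
On $[s^*,s']$ we have $\|\zeta\circ\varphi-\zeta\circ\psi\circ\sigma\|\le5r$, so Lemma 4.6 yields
$$|\varphi(s')-\psi(\sigma(s'))|\le5r/c .$$
For $t$ between $t'$ and $\sigma(s')$, (4.11) gives $\|\zeta(\psi(t))-\zeta(\psi(t'))\|\le2r+6r/c\le8r/c$. By Lemma 4.6 again,
$$|\psi(\sigma(s'))-\psi(t')|\le8r/c^2 .$$
Thus $|\varphi(s')-\psi(t')|\le13r/c^2$.

The point $\zeta(\varphi(s'))$ lies in $M\cap B(x_0,2\eta)\subseteq Q$, and it is within $3r$ of $y_0$. The part of $\zeta$ between the times $\varphi(s')$ and $\psi(t')$ therefore lies in $M\cap\bar B(y_0,16r/c^2)\subseteq N$. This part is connected and meets $Q$, so it lies in $Q$. However,
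$$\|\zeta(\psi(t'))-y_0\|<(r-\epsilon)+\epsilon=\operatorname{dist}(y_0,Q).$$
This contradiction proves (4.13).

Let $y\in M$ be a cluster point of $y_\epsilon$ as $\epsilon\to0$. By (4.12), $\|y-x\|\le r$. By (4.13), $\|w-y\|\ge r$ for all $w\in M\cap B(x,\eta)$, including $w=x$. So (4.9) holds and $(r,\eta)$ is a gap. Since $r$ can be arbitrarily small, this contradicts Step 1. ∎

**Theorem 4.2.** Let $\dim H<\infty$, and assume only (A1) and (A2). Then exactly one of the following holds.

(i) $\{u_n\}$ converges to a point of $S$.

(ii) The cluster set $K$ lies in $A$ and contains a simple closed curve.

In case (ii), for every $p\in S_D$, the set $K$ lies on a sphere centred at $p$, and $\langle F(y),y-p\rangle=0$ on every segment joining $p$ to a point of $K$.

*Proof.* If $\{u_n\}$ converges, its limit lies in $S_D\cup A\subseteq S$ by Lemma 4.4(i). Suppose that it does not converge. Condition (A3) is automatic, so $K\subseteq A$ by Lemma 4.4(ii).

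Take $\gamma\in\mathcal M$. If $\gamma$ is not injective, Lemma 4.5(iii) gives a simple closed curve in $K$. Suppose that $\gamma$ is injective. By Lemma 4.8, $\gamma(0)$ has a connected open neighbourhood $O$ in $M$ that omits $\gamma(\tau)$. By Lemma 2.3, $\gamma(t)\in O$ for some $t>\tau$. Lemma 2.4(iii) gives an arc in $O$ from $\gamma(0)$ to $\gamma(t)$. It differs from the arc $\gamma([0,t])$, so $K$ contains a simple closed curve by Lemma 2.4(iv).

The set $K$ lies on a sphere centred at $p$ because $\|u_n-p\|$ converges. Let $x\in K$ and $y=p+\theta(x-p)$ with $0<\theta<1$. We know that $\langle F(y),y-p\rangle\ge0$. If the inequality is strict, then $\langle F(y),x-y\rangle>0$. Take $\gamma\in\mathcal G$ with $\gamma(0)=x$. By (4.6), $\langle x-p,\gamma(t)-x\rangle>0$ for small $t>0$. Hence $\|\gamma(t)-p\|>\|x-p\|$, which is impossible. ∎

**Theorem 4.3.** Let $H$ be any real Hilbert space, and assume (A1)–(A3) and (B2). Then $\{u_n\}$ converges weakly to a point $u^*\in S$. The convergence is strong if $u^*\notin S_D$, or if the generated sequence $\{z_n\}$ satisfies (A5).

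*Proof.* By Theorem 4.2 we may assume $\dim H=\infty$. Suppose that $\{u_n\}$ does not converge weakly, so that $K$ has at least two points. By Lemma 2.2, $K\cap S_D\subseteq\{p\}$ for some $p\in S_D$.

Choose $\gamma\in\mathcal G$ with $\gamma(0)\neq p$. Let $I$ be the largest open interval containing $0$ on which $\gamma\ne p$. By Lemma 4.4(ii), $\gamma(I)\subseteq A$. By (B2) and Lemma 4.5(iii), $\gamma$ is injective on $I$. Hence, by (B2), it has finite length on $I$, and so it has a strong limit in $K$ at each end of $I$.

At a finite end this limit is $p$, by maximality of $I$. At an infinite end it is also $p$. Otherwise a half-line would be mapped into a half-space $W$ from Lemma 4.4, and (4.6) would contradict the boundedness of $\gamma$. Therefore $\gamma(I)\cup\{p\}$ is a simple closed curve, contrary to (B2).

Thus $u_n\rightharpoonup u^*$ for some $u^*$. If $u^*\notin S_D$, Lemma 4.4(i) gives $u_n\to u^*\in A$. If $u^*\in S_D$, then $\langle F(z_n),z_n-u^*\rangle\to0$ by Lemma 4.1, and (A5) gives $z_n\to u^*$, hence $u_n\to u^*$. ∎

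**Remark 4.1.** Example 6.1 below gives a divergent sequence in the plane for which $A$ is a circle. Consider conditions that depend only on the homeomorphism type of $A$ and pass to subsets. Among these, the absence of simple closed curves is therefore the weakest one that guarantees convergence in finite dimensions. The same example shows that some further condition is needed when $\dim H=\infty$. We do not claim that the extra clause in (B2) is the weakest possible.

## 5 Convergence Rate

In this section we assume (A1), (A2) and $u_n\rightharpoonup u^*$, which holds under Theorem 4.1 or Theorem 4.3. We also assume (A5) for the generated sequence: there are $c_0>0$ and $\varepsilon\ge0$ such that
$$|\langle F(z_n),z_n-u^*\rangle|\ge c_0\|z_n-u^*\|^{2+\varepsilon}\quad\text{for large }n.\tag{5.1}$$
No sign condition is imposed on the inner product.

### 5.1 Sublinear convergence

**Theorem 5.1.** If $\varepsilon>0$, then $\|u_n-u^*\|=O(n^{-1/\varepsilon})$.

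*Proof.* Take $n$ so large that $e_n\le1$ and (5.1) holds. We use $\|u_n-u^*\|\le e_n+\|z_n-u^*\|$.

*Case I: $u^*\in S_D$.* The inner product in (5.1) is nonnegative. With $a_n=\|u_n-u^*\|^2$, (4.3) gives, for some $\theta>0$,
$$a_n-a_{n+1}\ge\kappa e_n^{2+\varepsilon}+2\underline\lambda c_0\|z_n-u^*\|^{2+\varepsilon}\ge\theta a_n^{1+\varepsilon/2}.\tag{5.2}$$
Lemma 2.5 yields $a_n=O(n^{-2/\varepsilon})$.

*Case II: $u^*\notin S_D$.* Apply Lemma 4.4 at $x=u^*$. Then $u_n\to u^*$, and (4.5) holds for all large $n$. Put $a_n=V(u_n)-V(u^*)$. Summing (4.5), and using a Lipschitz constant $L_V$ of $V$ on a ball containing the sequence, we obtain
$$\|u_n-u^*\|\le\sum_{k\ge n}2e_k\le a_n\le L_V\|u_n-u^*\| .$$
By (5.1), $f_n\ge c_0\|z_n-u^*\|^{1+\varepsilon}$. Hence (4.5) gives, for some $\theta>0$,
$$a_n-a_{n+1}\ge2e_n^{1+\varepsilon}+c_0\|z_n-u^*\|^{1+\varepsilon}\ge\theta a_n^{1+\varepsilon}.\tag{5.3}$$
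Lemma 2.5 completes the proof. ∎

### 5.2 Linear convergence

**Theorem 5.2.** If $\varepsilon=0$, then $\|u_n-u^*\|=O(q^n)$ for some $q\in(0,1)$.

*Proof.* Inequalities (5.2) and (5.3) remain valid for $\varepsilon=0$, and we may take $\theta<1$. In both cases $a_{n+1}\le(1-\theta)a_n$ for large $n$. ∎

For $u^*\in S_D$ this is the linear convergence argument of [4]. Case II removes the sign condition used there, at the price of an $R$-linear rather than a $Q$-linear bound.

## 6 Sharpness Examples

The examples are analytic, and they apply to every admissible choice of $\lambda_1$, $\mu$ and $\{\xi_n\}$.

**Example 6.1.** Fejér monotone sequences with vanishing steps can cluster on a circle [10]. We show that Algorithm 3.1 can produce such a sequence.

Let $\mathcal I=\{0\}$ or $\mathcal I=\{0,1,2,\dots\}$, and let $C=H=\ell^2(\mathcal I;\mathbb C)$, regarded as a real Hilbert space. Define the skew operator $J$ by $(Jx)^{(k)}=\mathrm i\,2^{-k}x^{(k)}$. We first run the algorithm for the Lipschitz quasimonotone operator
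$$F_0(x)=\min\{1,(\|x\|^2-1)_+\}\,Jx .$$
Put $g_n=\|u_n\|^2-1$, $a_n=\lambda_ng_n$ and $b_n=\lambda_n(\|z_n\|^2-1)$. While $g_n$ is small and positive,
$$z_n=u_n-a_nJu_n,\qquad b_n=a_n+O(g_n^2),\qquad u_{n+1}=(\mathrm{Id}-b_nJ+a_nb_nJ^2)u_n .$$
Thus the coordinate with $\omega=2^{-k}$ is multiplied by $m=1-\omega^2a_nb_n-\mathrm i\omega b_n$. Uniformly in $k$,
$$|m|^2=1-\omega^2\big(a_n^2+O(g_n^4)\big),\qquad m=e^{-\mathrm i\omega a_n}\big(1+O(g_n^2)\big).\tag{6.1}$$
In particular, $g_{n+1}=g_n-a_n^2\|Ju_n\|^2+O(g_n^4)$.

Choose $u_1$ with no zero coordinate, with $|u_1^{(0)}|^2\ge3/4$, and with $g_1\in(0,1/4)$ sufficiently small. As long as $g_n>0$, the squared moduli of the coordinates decrease by less than $g_1$ in total, so $\|Ju_n\|^2\ge1/2$. Induction gives $g_n>0$ for all $n$ and $g_n-g_{n+1}\asymp g_n^2$. Hence $g_n\asymp1/n$.

It follows that $\vartheta_n=\sum_{k<n}a_k\to\infty$ while $a_n\to0$. By (6.1),
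$$e^{\vartheta_nJ}u_n=w+O(g_n)$$
for a unit vector $w$ with no zero coordinate. So $u_n^{(0)}$ diverges, and $\{u_n\}$ has no weak limit.

Let
$$\Sigma=\{(\chi_kw^{(k)})_{k\in\mathcal I}:\ |\chi_k|=1,\ \chi_{k+1}^2=\chi_k\text{ whenever }k+1\in\mathcal I\}.$$
This set is compact and contains $e^{-tJ}w$ for all $t$. Hence there is $\theta>0$ such that $\theta\operatorname{dist}(u_n,\Sigma)\le g_n$ and $\theta\operatorname{dist}(z_n,\Sigma)\le g_n$ for all $n$. Define
$$F(x)=\phi(x)Jx,\qquad\phi(x)=\min\big\{1,\max\{\|x\|^2-1,\ \theta\operatorname{dist}(x,\Sigma)\}\big\}.$$
Since $\|z_n\|^2-1\ge g_n$, the operators $F$ and $F_0$ agree at every $u_n$ and $z_n$. They therefore generate the same sequence.

The function $\phi$ is nonnegative, Lipschitz, equal to $1$ outside a ball, and weakly sequentially lower semicontinuous. So (A2) and (A3) hold. A point $q$ lies in $S_D$ exactly when $\langle Jx,q\rangle\le0$ for all $x\notin\Sigma$, that is, when $q=0$. Thus $S_D=\{0\}$ and $A=\Sigma$.

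For $\mathcal I=\{0\}$, we have $H=\mathbb R^2$ and $A$ is the unit circle. So (B1) cannot be deleted from Theorem 4.1, and case (ii) of Theorem 4.2 occurs.

For infinite $\mathcal I$, the set $A$ is a dyadic solenoid. It contains no simple closed curve, because it is not itself one and its proper nondegenerate subcontinua are arcs. So Theorem 4.2 does not extend verbatim to infinite dimensions, even under (A3).

**Example 6.2.** Let $H=\mathbb R$, $C=[-1,1]$, $\varepsilon>0$ and $F(x)=\min\{|x|^{1+\varepsilon},1\}$. Then (A2) holds, $S_D=\{-1\}$ and $A=\{0\}$. For small $u_1>0$,
$$z_n=u_n-\lambda_nu_n^{1+\varepsilon},\qquad u_{n+1}=u_n-\lambda_nz_n^{1+\varepsilon}.$$
Hence $u_n\downarrow0$, and (5.1) holds with $c_0=1$. Moreover, $u_{n+1}^{-\varepsilon}-u_n^{-\varepsilon}\to\varepsilon\lambda$, where $\lambda=\lim\lambda_n$. Therefore
$$u_n\sim(\varepsilon\lambda n)^{-1/\varepsilon}.$$
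The operator $\operatorname{sign}(x)F(x)$ generates the same sequence and has $S_D=\{0\}$. So the exponent in Theorem 5.1 is sharp in both cases of its proof.

## 7 Conclusion

For a quasimonotone Lipschitz operator with $S_D\ne\emptyset$, a local positivity condition at $S_D$ makes the self-adaptive Tseng algorithm converge strongly. No weak continuity and no condition on the other zeros are needed. Without such a positivity condition, divergence in finite dimensions requires a simple closed curve in $A$, and one circle is enough to cause it. Under growth of order $2+\varepsilon$ with $\varepsilon>0$, the sharp rate is $n^{-1/\varepsilon}$. The weakest topological condition on $A$ in infinite dimensions is not determined here.
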